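# The Exact Pareto Frontier for Rent/Buy Problems with Heterogeneous Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Maghakian et al. (2023) studied capacitated rent/buy problems with two predictors: an estimate of the optimal break-even point, and a rolling forecast of the next $w$ demands in a horizon of length $T$. Their main theorem compares two particular algorithms under conditions on the prices and the window. We determine what any algorithm can achieve. Either predictor may fail, so an algorithm has four competitive ratios. In the worst case over prices and long horizons, the attainable quadruples are exactly the solutions of three explicit inequalities that depend only on $K=\lceil T/w\rceil$. A deterministic algorithm attains every solution for all prices and capacities, and the lower bound holds for randomized algorithms. Whenever its robustness is finite, the algorithm's cost also degrades at most linearly in both prediction errors.

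## 1. Introduction

An operator who buys bandwidth or computing capacity usually has more than one source of information about the future. Past bills suggest how much peak capacity to commit to, while a traffic model forecasts the coming day. These sources fail for different reasons. The operator therefore needs to know what happens when one of them fails, and what happens when both do.

Algorithms with predictions answer such questions well for a single predictor. For ski rental, the optimal trade-off between *consistency* (the ratio under a correct prediction) and *robustness* (the ratio under an arbitrary one) is known (Purohit et al., 2018; Wei & Zhang, 2020).

Less is known when the predictors describe different quantities. Maghakian et al. (2023) proposed RoBO-1, which uses a predicted break-even point, and RoBO-2, which also uses demand forecasts. Their Theorem 4.5 states that RoBO-2 Pareto-dominates RoBO-1 if two price ratios are roughly equal and the window is long enough. It compares two upper bounds, and the bound for RoBO-2 grows without limit in the forecast error. The optimal trade-off is left open.

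**Our Contributions.** We characterize the full trade-off, with matching upper and lower bounds and no assumption on prices or window length (Theorem 4.2). The optimal algorithm also has error-dependent guarantees (Theorem 4.3). We then show in what sense two predictors improve on the *best* algorithm with one (Theorem 4.4). For exact forecasts the frontier has a closed form (Corollary 5.1). It improves on the values stated for RoBO-2 whenever $w/T<2/3$, and shows that those values cannot hold in general when $2/3<w/T<1$.

## 2. Background

The rent/buy problem below comes from bandwidth cost minimization. Adler et al. (2011) connected it to ski rental and gave a deterministic 2-competitive algorithm and a randomized $e/(e-1)$-competitive one. The prediction model, and the terms *parameter predictor* and *input predictor*, are due to Maghakian et al. (2023).

We borrow three ideas. Cutting demand into layers, each a ski rental instance, is standard in peak-aware scheduling (Zhang et al., 2018; Lee et al., 2019). Buying as fast as a target ratio permits yields the classical randomized strategy (Karlin et al., 1994), and was used with predictions by Antoniadis et al. (2021). Describing two predictors by four competitive ratios was proposed by Istrate et al. (2025) for multiagent ski rental, where they report the optimum of each ratio separately.

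The new step is to combine two spending limits. One is enforced at all times, and a stricter one only at the ends of forecast windows. We identify the worst interleaving of the two, which lets us optimize all four ratios jointly. The proofs do not rely on earlier results.

## 3. Rent/Buy with Constrained Resources

There are $n$ AVG resources with prices $0<c_1^{\mathcal N}\le\dots\le c_n^{\mathcal N}$, billed on average usage over $T$ slots. There are $m$ MAX resources with prices $0<c_1^{\mathcal M}\le\dots\le c_m^{\mathcal M}$, billed on peak usage. Each resource has a capacity, and the two total capacities are $D^{\mathcal N}$ and $D^{\mathcal M}$. In slot $t$ the algorithm sees a demand $d(t)\in[0,D^{\mathcal N}+D^{\mathcal M}]$ and splits it among the resources.

Demand is divisible, as in Maghakian et al. (2023). The deterministic lower bound of 2 for indivisible ski rental therefore does not apply.

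### 3.1. Layered Structure of the Offline Optimal

Fill the resources of each type in order of price. Let $f(z)$ be the marginal MAX price at load $z$. Let $g(x)$ be the marginal AVG cost per slot at load $x$, with $g(x)=0$ for $x\le0$ and $g(x)=\infty$ for $x>D^{\mathcal N}$. Both functions are nondecreasing. The offline optimum is

$$\mathrm{OPT}=\min_{0\le\beta\le D^{\mathcal M}}\Big\{\int_0^\beta f(z)\,dz+\sum_t\int_\beta^\infty g(d(t)-z)\,dz\Big\},\tag{1}$$

and any minimizer $\beta^*$ is an *optimal break-even point*.

View each height $z\in(0,D^{\mathcal M})$ as a ski rental instance, called a *layer*, with purchase price 1 and rents

$$\rho_t(z)=\min\{2,\;g(d(t)-z)/f(z)\},\qquad S(z)=\sum_t\rho_t(z).$$

Write $C_0=\sum_t\int_{D^{\mathcal M}}^\infty g(d(t)-z)\,dz$ for the cost of the demand above all layers.

**Lemma 3.1.** *(a) $S(z)\ge1$ for $z<\beta^*$ and $S(z)\le1$ for $z>\beta^*$. Moreover, $\mathrm{OPT}=C_0+\int f(z)\min\{S(z),1\}\,dz$.*

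*(b) Let $y_t(z)\in[0,1]$ be measurable in $z$, nondecreasing in $t$, and equal to 1 whenever $\rho_t(z)=2$. Put $\beta(t)=\int y_t(z)\,dz$. Serve $\min\{d(t),\beta(t)\}$ on MAX resources and the rest on AVG resources, cheapest first. This is feasible and costs at most*

$$C_0+\int f(z)\Big[y_T(z)+\sum_t\rho_t(z)(1-y_t(z))\Big]dz.$$

The proof is in Appendix A.

### 3.2. Optimal Trade-off with One Predictor

For $b\ge1$ define

$$W(b)=\max_{0\le s\le1}\{b(1+s)-(b-1)e^s\},\qquad W(\infty)=1.$$

For $b\ge e/(e-1)$ this equals $b\ln\frac b{b-1}$. It is the best consistency of a $b$-robust randomized ski rental algorithm as the purchase price tends to infinity (Purohit et al., 2018; Wei & Zhang, 2020).

## 4. Online Algorithms with Two Predictors

### 4.1. Parameter and Input Predictions

Before the first slot, the algorithm receives an estimate $\hat\beta$ of $\beta^*$. In slot $t$ it receives forecasts $\hat d_t(\tau)$ for $t\le\tau\le\min\{t+w-1,T\}$, with $\hat d_t(t)=d(t)$. The errors are

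$$\epsilon_{\rm par}=\frac{|\hat\beta-\beta^*|}{\max_t d(t)},\qquad \epsilon_{\rm in}=\frac{\sum_{t,\tau}|\hat d_t(\tau)-d(\tau)|}{\max_t d(t)},$$

where $\beta^*$ is the minimizer nearest to $\hat\beta$. A *system* consists of $T$, $w\le T$, the prices and the capacities, all known in advance. Throughout, $K=\lceil T/w\rceil$.

**Definition 4.1.** A *profile* is a quadruple $(\kappa,p,q,\gamma)$ with $1\le\kappa\le p\le\gamma$ and $\kappa\le q\le\gamma$. Only $p$ and $\gamma$ may be infinite. An algorithm *attains* the profile if its expected cost never exceeds the multiple of OPT given in Table 1.

| | $\epsilon_{\rm in}=0$ | any forecasts |
|---|---|---|
| $\epsilon_{\rm par}=0$ | $\kappa$ (consistency) | $p$ |
| any $\hat\beta$ | $q$ | $\gamma$ (robustness) |

*Table 1. The four ratios. Their ordering loses no generality, because the input classes are nested in the same way.*

One family of functions describes the trade-off. For $1\le a\le b$ and an integer $k\ge0$, let

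$$V_k(a,b)=\sup_{\substack{\sigma,r\in[0,1)\\ \sigma+kr<1}}\Big\{a(1+\sigma+kr)-\frac{h(\sigma)}{(1-r)^k}\Big\},\tag{2}$$

$$h(\sigma)=(a-1)(1+\sigma)+(b-1)(e^\sigma-1-\sigma).$$

If $b=\infty$, only $\sigma=0$ is allowed, and $h(0)=a-1$. Informally, $V_k(a,b)$ is the cost of a long ski season to a player who must respect ratio $b$ at all times and ratio $a$ at $k$ checkpoints chosen by an adversary.

### 4.2. Layered Break-Even Optimization

Each layer keeps a *clock* $s$ equal to the total of its rents so far. During slot $t$ we let the clock advance continuously by $\rho_t$. The layer builds a nondecreasing curve $y(s)\in[0,1]$, the fraction bought, with $y(0)=0$. The rent paid and the total cost along this curve are

$$A(s)=\int_0^s(1-y(x))\,dx,\qquad\Phi(s)=y(s)+A(s).$$

From a clock value $s^\circ$, the rule $\mathrm{Follow}(\alpha,\ell)$ with rate $\alpha\ge1$ and cap $\ell\ge y(s^\circ)$ extends the curve by

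$$y(s)=\max\big\{y(s^\circ),\ \min\{\ell,\ \alpha s-A(s)\}\big\}\qquad(s>s^\circ).$$

It buys as much as ratio $\alpha$ allows, up to the cap. Given a target profile, the layers use the parameters in Table 2.

| Layer | $a$ | $b$ | $b'$ | $\eta$ |
|---|---|---|---|---|
| buy layer, $z<\hat\beta$ | $q$ | $\gamma$ | $\gamma$ | $0$ |
| rent layer, $z\ge\hat\beta$ | $\kappa$ | $p$ | $\kappa$ | $\frac14\big(V_{K-1}(\kappa,p)-\kappa\big)^+$ |

*Table 2. The parameter prediction assigns the rates. The forecasts will determine the caps.*

**Algorithm 1: LaBO (Layered Break-even Optimization).** Cut the horizon into $K$ consecutive blocks of at most $w$ slots. Let $s_j$ be a layer's clock after block $j$, with $s_0=0$. A layer with $s_{j-1}>1$ keeps $y=1$ in block $j$. Every other layer does the following.

1. Compute the predicted end clock $\hat s_j$ by adding to $s_{j-1}$ the rents implied by the forecast issued in the block's first slot. Put $u_j=\min\{\hat s_j,1\}$.
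2. If $j=K$ and $\hat s_K\ge1+\eta$, declare the layer *released* and set $\ell_j=1$.
3. Otherwise, call a cap $\ell\in[y(s_{j-1}),1]$ *admissible* if $\mathrm{Follow}(b,\ell)$ would give $\Phi(u_j)\le au_j$. Let $\ell_j$ be the largest admissible cap, or $y(s_{j-1})$ if there is none.
4. As far as the clock actually runs in this block, use $\mathrm{Follow}(b,\ell_j)$ on $(s_{j-1},u_j]$, called the *plan*, and $\mathrm{Follow}(b',1)$ on $(u_j,1]$, called the *overrun*.
5. Beyond clock 1 set $y=1$, with one exception. If $j=K$ and the layer is not released, first hold $y=y(1)$ on $(1,1+\eta]$.

In slot $t$, put $y_t(z)=y(\rho_1+\dots+\rho_t)$ in each layer and serve the demand as in Lemma 3.1(b).

### 4.3. Performance of LaBO

#### 4.3.1. Consistency and Robustness

**Theorem 4.2.** *For a profile and an integer $K\ge1$, consider the conditions*

$$\kappa\ge V_{K-1}(q,\gamma),\qquad p\ge V_K(q,\gamma),\qquad q\ge V_{K-1}(\kappa,p).\tag{3}$$

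*(i) If (3) holds, LaBO attains the profile on every system with $\lceil T/w\rceil=K$.*

*(ii) Suppose (3) fails, and let $\theta\in(0,1]$ be rational with $\lceil1/\theta\rceil=K$. For every sufficiently large $T$ with $\theta T$ an integer, there is a system with $w=\theta T$ and $n=m=1$ on which no algorithm, even a randomized one, attains the profile.*

See Appendices B.2 and B.3 for the proof. The first two conditions have a simple reading. Against exact forecasts, the adversary can hide its decision to stop $K-1$ times, by pausing for one window each time. A false forecast gives it exactly one more opportunity. The third condition is the analogue of the first when $\hat\beta$ recommends renting.

Pareto-optimal algorithms can lose their consistency under arbitrarily small errors (Elenter et al., 2024). The overrun rate $b'$ and the delay $\eta$ prevent this, at no cost in the profile.

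**Theorem 4.3.** *Suppose (3) holds and $\gamma<\infty$. Let $\mu=c_m^{\mathcal M}/\min\{c_1^{\mathcal M},c_1^{\mathcal N}/T\}$. The competitive ratio of LaBO is at most*

$$\min\Big\{\gamma,\ \ \kappa+\min\{\gamma-\kappa,\tfrac54\}\,\mu\,\epsilon_{\rm par}+8\gamma\kappa\,\mu\,\epsilon_{\rm in}\Big\}.$$

The proof is in Appendix B.4. We do not claim that these coefficients are optimal, or that they are smaller term by term than those stated for RoBO-2.

#### 4.3.2. Computational Complexity

Two layers behave identically if they lie on the same side of $\hat\beta$ and have seen the same true and predicted rents. These data are step functions of $z$ with $O(m+nT)$ breakpoints, so LaBO maintains only that many intervals of layers. On each interval the curve consists of constant and exponential pieces. Each cap is found by solving one scalar equation.

### 4.4. Two Predictors versus One

An algorithm that ignores forecasts has $p=\kappa$ and $q=\gamma$. By Theorem 4.2, its best possible profile at robustness $\gamma_0$ is

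$$\Pi_0=\big(W(\gamma_0),\,W(\gamma_0),\,\gamma_0,\,\gamma_0\big).$$

**Theorem 4.4.** *Fix $K\ge1$ and $e/(e-1)<\gamma_0<\infty$.*

*(i) $\Pi_0$ is attained without forecasts. Every solution of (3) with robustness $\gamma_0$ has $\kappa\ge W(\gamma_0)$, and no solution Pareto-dominates $\Pi_0$.*

*(ii) There is $\zeta>0$, depending only on $\gamma_0$, such that for all sufficiently small $\varepsilon>0$ LaBO attains a profile with*

$$\kappa=p\le W(\gamma_0)-\zeta\varepsilon,\qquad q\le\gamma_0-\zeta\sqrt{\varepsilon/K},\qquad\gamma=\gamma_0+\varepsilon.$$

The proof is in Appendix B.5. Against an optimal baseline, the second predictor always costs something. However, an arbitrarily small concession in the case where both predictors fail strictly improves all three other ratios. The gain in $q$ is of the order of the square root of the concession.

## 5. Results and Discussion

### 5.1. Exact Forecasts Give a Closed Form

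**Corollary 5.1.** *Let $K\ge2$ and $p=\gamma=\infty$. For $\lambda\in(0,1]$ put*

$$q_\lambda=\frac1{1-(1-\lambda/K)^K},\qquad\kappa_\lambda=\lambda q_\lambda.$$

*The least $q$ permitted by (3) is $q_1$, and the least $\kappa$ permitted at $q=q_\lambda$ is $\kappa_\lambda$. If $w/T<2/3$, then*

$$\kappa_\lambda<1+\lambda\Big(1-\frac wT\Big),\qquad q_\lambda<1+\frac1\lambda-\frac{\lambda w}T.$$

See Appendix B.6 for the proof. The first right-hand side is the stated consistency of RoBO-2. The second is its stated robustness at $\epsilon_{\rm in}=0$ and $\epsilon_{\rm par}=1$, when its price ratio $\mu^+$ is at least $1/\lambda$. As $K\to\infty$, our curve tends to the one-predictor curve of Section 3.2. Table 3 gives an example.

| Algorithm | $\kappa$ | $p$ | $q$ | $\gamma$ |
|---|---|---|---|---|
| RoBO-2, as stated, $\lambda=\sqrt3-1$ | 1.37 | error-dependent | 2 | error-dependent |
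| Optimal without forecasts | 1.39 | 1.39 | 2 | 2 |
| LaBO | 1.25 | 1.28 | 2 | 3 |
| LaBO | 1.17 | $\infty$ | 2 | $\infty$ |

*Table 3. Profiles with $q=2$ at $w/T=1/2$, evaluated numerically and rounded.*

### 5.2. Long Windows Help Less than Previously Stated

With exact forecasts, Theorem 4.2 of Maghakian et al. (2023) asserts ratio $2-w/T$ regardless of $\hat\beta$. So does their bound for RoBO-2 at $\lambda=1$. Corollary 5.1 shows that the optimal value is $4/3$ throughout $1/2\le w/T<1$. Those assertions therefore need an additional hypothesis when $2/3<w/T<1$.

A small example confirms this. Take $T=7$, $w=5$, unit capacities, MAX price 1, and AVG cost $1/2$ per slot. The demands $(1,0,0,0,0,0,0)$ and $(1,0,0,0,0,1,1)$ have the same first window. If the expected MAX usage in slot 1 is $y$, the two ratios are at least $1+y$ and $1+(1-y)/2$. One of them is at least $4/3$, which exceeds $2-w/T=9/7$.

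## 6. Related Work

Several predictions of one quantity have been studied for ski rental (Gollapudi & Panigrahi, 2019) and for online covering (Anand et al., 2022). Lu et al. (2012) analyze exact look-ahead for server provisioning. There each rental period is contiguous, so the adversary cannot pause as it does here. Christou et al. (2026) study look-ahead for online batching, and also plan in blocks of about one window.

The constant $1-(1-1/K)^K$ is familiar from ski rental with purchase price $K$, and from $K$-stage bipartite allocation (Feng & Niazadeh, 2022). Staged allocation with advice is treated by Jin & Ma (2022) and Lindermayr et al. (2026). In those models each batch is revealed truthfully, whereas our forecasts may be false. Benomar & Perchet (2025) examine how error dependence interacts with Pareto-optimality for one predictor.

## 7. Conclusion

The three inequalities (3) describe the worst-case value of combining a break-even prediction with a rolling forecast, and LaBO attains every profile they allow. The lower bound chooses the prices and takes long horizons, so a particular price list or a short horizon may permit better profiles. The best error coefficients, and the empirical performance of LaBO, remain to be determined.

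## A. Reduction to Layers

We first justify (1). A solution whose MAX peaks sum to $\beta$ pays at least $\int_0^\beta f$ for them, and puts at least $(d(t)-\beta)^+$ on AVG resources in slot $t$. Conversely, filling cheapest first with cutoff $\beta$ costs at most the expression in (1).

*Proof of Lemma 3.1.* (a) The untruncated sum $\sum_t g(d(t)-z)/f(z)$ is nonincreasing in $z$. If it were below 1 at some $z<\beta^*$, or above 1 at some $z>\beta^*$, moving $\beta^*$ to $z$ would decrease the objective. Truncating its terms at 2 changes neither its comparison with 1 nor its minimum with 1. Substituting into (1) gives the formula for OPT.

(b) Layers with $z<d(t)-D^{\mathcal N}$ have $\rho_t=2$, and hence $y_t=1$. Thus $\beta(t)\ge d(t)-D^{\mathcal N}$, which gives feasibility. Since $f$ is nondecreasing and $0\le y_T\le1$, the MAX cost is at most $\int_0^{\beta(T)}f\le\int fy_T$. Since $g(d(t)-z)$ is nonincreasing in $z$,

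$$\int_{\beta(t)}^{D^{\mathcal M}}g(d(t)-z)\,dz\le\int_0^{D^{\mathcal M}}g(d(t)-z)(1-y_t(z))\,dz,$$

with $\infty\cdot0=0$. Wherever $y_t<1$ we have $g(d(t)-z)=f(z)\rho_t(z)$. Sum over $t$ and add $C_0$. ∎

## B. Proofs

### B.1. Properties of $V_k$

For finite $b$ we use the identities

$$h(\sigma)=(b-1)e^\sigma-(b-a)(1+\sigma),\qquad h'(\sigma)=h(\sigma)+(b-a)\sigma.$$

**Lemma B.1.** *(a) $W$ is strictly decreasing and $(e-2)$-Lipschitz on $[1,\infty)$, with fixed point $e/(e-1)$.*

*(b) $1\le W(b)=V_0(a,b)\le V_k(a,b)\le W(a)\le2$. In particular, $V_k(b,b)=W(b)$.*

*(c) If $k\ge1$ and $1<a<b<\infty$, then $W(b)<V_k(a,b)\le W(b)+\dfrac{k(b-a)^2}{2(a-1)}$.*

*Proof.* (a) In the definition of $W$, the coefficient of $b$ is $1+s-e^s\in[2-e,0]$. It is negative at the maximizer, which is positive. The fixed point follows from the closed form.

(b) Taking $r=0$ in (2) gives $W(b)$, which is at least 1. The bounds $h(\sigma)\ge(a-1)e^\sigma$ and $(1-r)^{-k}\ge e^{kr}$ give $V_k(a,b)\le W(a)\le W(1)=2$.

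(c) Put $R=kr$, $s=\sigma+R$ and $\delta=b-a$. Fix $s$ at the maximizer for $W(b)$. The derivative in $R$ of the objective of (2) at $R=0$ is $h'(s)-h(s)=\delta s>0$. This gives the strict inequality, using continuity if $s=1$.

For the upper bound, use $(1-r)^{-k}\ge e^{R+R^2/(2k)}\ge e^R+R^2/(2k)$ and $h\ge a-1$. The objective is then at most

$$b(1+s)-(b-1)e^s+\delta\big[(1+\sigma)(e^R-1)-R\big]-\frac{(a-1)R^2}{2k}.$$

The bracket is at most $R$, since $(1+\sigma)(e^R-1)\le(2-R)(e^R-1)\le2R$. Maximizing $\delta R-(a-1)R^2/(2k)$ over $R$ finishes the proof. ∎

### B.2. Proof of Theorem 4.2(i)

Assume (3) and fix a layer. Write $S=s_K$ and $\Delta=\sum_j|\hat s_j-s_j|$, where the sum is over the blocks in which step 1 is executed. By Lemma B.1(b) and (3),

$$\eta\le\tfrac14\quad\text{and}\quad\eta\le\tfrac14(q-\kappa).$$

A rent of 2 therefore forces $y_t=1$, so Lemma 3.1(b) applies. Because $y$ is nondecreasing, the bracket in that lemma is at most $\Phi(S)$. It remains to bound $\Phi(S)$.

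The Follow rule is well defined, since it is a Lipschitz differential equation for $A$. (For $\alpha=\infty$ it sets $y=\ell$.) As $\alpha s-A(s)$ is nondecreasing, so is $y$. The curve with cap $\ell$ is the minimum of $\ell$ and the curve with cap 1. Thus the planned value of $\Phi(u_j)$ is continuous in $\ell$, and a largest admissible cap exists if any does.

Call a clock interval a *ramp* if $\Phi(s)=bs$ on it. Call it a *flat* if $y$ is constant and $\Phi(s)\ge as$ on it. Note that $\Phi$ is nondecreasing, and grows at rate at most 1 while $y$ is constant.

**Lemma B.2.** *The following hold for clock values up to $\min\{S,1\}$.*

*(a) $\Phi(s)\le bs$.*

*(b) If $\ell_j<1$, the plan of block $j$ has $y(u_j)=\ell_j$ and $\Phi(u_j)\ge au_j$.*

*(c) While $y<1$, each plan is a ramp followed by a flat, either possibly empty, and there is no flat if $\ell_j=1$. While $y<1$, overruns of buy layers are ramps, and $\Phi(s)\ge as$ in every layer.*

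*(d) Suppose the layer is not released, and either $\Delta=0$ or $b'=a$. Then $\Phi(\min\{S,1\})\le a\min\{S,1\}+a\Delta$.*

*Proof.* (a) Every rate used is at most $b$. At any point of a Follow rule, either $y$ has not changed since the rule began, or $y(s)\le bs-A(s)$. In both cases the inequality is preserved.

(b) If no cap is admissible, the plan is constant and $\Phi(u_j)>au_j$. Otherwise maximality and continuity give $\Phi(u_j)=au_j$. If $y(u_j)<\ell_j$, cap 1 would give the same curve and be admissible, a contradiction.

(c) By (a), $\mathrm{Follow}(b,\ell)$ reduces to $y(s)=\min\{\ell,bs-A(s)\}$. This is a ramp followed by a constant piece at level $\ell$. On that piece $\Phi(s)-as$ is nonincreasing, so for a plan with $\ell_j<1$ it is a flat by (b). In an overrun, $y(s)<1$ implies $\Phi(s)\ge b's\ge as$.

(d) Let $E(s)=\Phi(s)-as$. We show by induction that $E(\min\{s_j,1\})\le a\Delta$. Only blocks with $s_{j-1}<1$ matter. The executed part of the plan ends at $s=\min\{u_j,s_j\}$. If an admissible cap exists, then $\Phi(s)\le au_j$, so $E(s)\le a(u_j-s)\le a\Delta$. If none exists, $y$ is constant and $E$ does not increase. There is no overrun when $\Delta=0$. When $b'=a$, an overrun either leaves $y$ unchanged, so that $E$ does not increase, or ends with $E\le0$. ∎

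The next lemma is the core of the upper bound. It says that the worst arrangement puts all ramps first, followed by flats of equal length.

**Lemma B.3.** *Let $\bar s\le1$. Suppose $(0,\bar s)$ splits into finitely many ramps, at most $k$ flats, and finitely many other intervals of total length $\xi$. Then*

$$1+A(\bar s)\le V_k(a,b)+a\xi.$$

*If we know only that $\Phi(s)\ge as$ on $(0,\bar s)$, then $1+A(\bar s)\le W(a)$.*

*Proof.* By continuity assume $\bar s<1$. Put $Z(s)=a(1+s)-1-A(s)$. Then $Z(0)=a-1$, and almost everywhere

$$Z'=a-1+y=Z+\Phi-as,\qquad Z'\ge0.$$

If $\Phi\ge as$, then $Z(\bar s)\ge(a-1)e^{\bar s}$, which proves the second claim.

For the first claim, sweep from 0 to $\bar s$. Let $\sigma$ be the ramp length so far. Let $r_1,r_2,\dots$ be the lengths of the completed flats, and put $R=\sum r_i$ and $P=\prod(1-r_i)$. We show that $PZ\ge h(\sigma)$ at the end of every interval. Equality holds at 0.

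- On a flat $(s',s'')$ of length $r_i$, the derivative $Z'$ is constant and at least $Z(s'')$. Hence $(1-r_i)Z(s'')\ge Z(s')$, and $PZ$ does not decrease.
- On one of the other intervals, $Z$ does not decrease, while $P$ and $\sigma$ stay fixed.
- On a ramp, $(PZ)'=PZ+(b-a)Ps$. Since $P\ge1-R$ and $\sigma+R\le s\le1$,
$$Ps\ge(1-R)(\sigma+R)=\sigma+R(1-\sigma-R)\ge\sigma.$$
Together with $h'=h+(b-a)\sigma$, this gives $(PZ-h)'\ge PZ-h$. So $PZ-h$ stays nonnegative.

When $b=\infty$ there are no ramps, and $\sigma=0$ throughout.

At $\bar s$, put $r=R/k$, or $r=0$ if $k=0$. The AM–GM inequality gives $P\le(1-r)^k$. As $h\ge0$, we obtain

$$1+A(\bar s)=a(1+\sigma+kr+\xi)-Z(\bar s)\le a(1+\sigma+kr)-\frac{h(\sigma)}{(1-r)^k}+a\xi.\qquad∎$$

Say that the layer is *well advised* if it is a buy layer with $S\ge1$ or a rent layer with $S\le1$.

**Lemma B.4.** *Let $o=\min\{S,1\}$. Then:*

*(a) $\Phi(S)\le\gamma o$, and $\Phi(S)\le po$ if the layer is well advised.*

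*(b) If $\Delta=0$, then $\Phi(S)\le qo$, and $\Phi(S)\le\kappa o$ if the layer is well advised.*

*(c) If $\gamma<\infty$ and the layer is well advised, then $\Phi(S)\le\kappa o+4\gamma\kappa\Delta$.*

*Proof.* Let $\bar s=\sup\{s\le o:y(s)<1\}$. Then $\Phi(S)\le1+A(\bar s)$, plus at most $\eta$ if the delay in step 5 is used. We bound $1+A(\bar s)$ by Lemma B.3, counting flats by Lemma B.2(c).

**Buy layers.** There are at most $K$ flats, and all other intervals are ramps. Hence $\Phi(S)\le V_K(q,\gamma)\le p$. With Lemma B.2(a), this proves (a). If $\Delta=0$ and $S<1$, the layer is not released, and Lemma B.2(d) gives $\Phi(S)\le qS$.

Now let $S\ge1$. If $s_{K-1}>1$ or $\ell_K=1$, there are at most $K-1$ flats, so $\Phi(S)\le V_{K-1}(q,\gamma)\le\kappa$. One of these two cases holds when $\Delta=0$, which proves (b).

For (c), it remains to treat $\ell:=\ell_K<1$. Here $u:=u_K=\hat s_K<1\le S$, so $1-u\le\Delta$. Let $\tilde y$ and $\tilde A$ result from using cap 1 in the last block instead. That curve has at most $K-1$ flats before it reaches 1, so $1+\tilde A(u)\le\kappa$. On $[0,u]$ we have $y=\min\{\ell,\tilde y\}$ and $\tilde y(s)\le\gamma s$. Integrating over level sets gives

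$$A(u)-\tilde A(u)=\int_0^u(\tilde y-\ell)^+ds\le\int_\ell^1\Big(1-\frac x\gamma\Big)dx\le(1-\ell)\Big(1-\frac1{2\gamma}\Big).$$

By Lemma B.2(b),

$$\kappa u\le qu\le\Phi(u)=\ell+A(u)\le\kappa-\frac{1-\ell}{2\gamma}.$$

Thus $1-\ell\le2\gamma\kappa\Delta$. Finally,

$$\Phi(S)\le1+A(1)\le1+\tilde A(u)+(1-\ell)u+(1-\ell)(1-u)\le\kappa+2\gamma\kappa\Delta.$$

**Rent layers.** If $S\le1$, Lemma B.2(a) gives $\Phi(S)\le pS$. If $S>1$, the second claim of Lemma B.3 gives $\Phi(S)\le W(\kappa)+\eta$. By (3) and Lemma B.1(b), $W(\gamma)\le\kappa$. So for finite $\gamma$,

$$W(\kappa)+\eta\le W(\gamma)+(e-2)(\gamma-\kappa)+\tfrac14(\gamma-\kappa)\le\gamma,$$

because $e-2+\frac14<1$. This proves (a).

For (b) and (c), put $v=V_{K-1}(\kappa,p)$, so that $v\le q$ and $v\le\kappa+4\eta$.

*Suppose the layer is released.* The last block has no flat and no overrun. Earlier overruns have total length $\xi\le\sum_{j<K}|\hat s_j-s_j|$, and $\Phi(S)\le v+\kappa\xi$. If $\Delta=0$, then $S\ge1$ and $\Phi(S)\le q$. If $S\le1$, then $\hat s_K-S\ge\eta+1-S$, so

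$$\Phi(S)\le\kappa S+\kappa(1-S)+4\eta+\kappa\xi\le\kappa S+4\kappa\Delta.$$

*Suppose it is not released.* If $S\le1$, Lemma B.2(d) gives $\Phi(S)\le\kappa S+\kappa\Delta$. The remaining case is $S>1$ with $\Delta=0$. If $s_{K-1}>1$, there are at most $K-1$ flats, no overrun and no delay, so $\Phi(S)\le v\le q$. Otherwise $S=\hat s_K<1+\eta$, and $y$ is constant on $[1,S]$. Lemma B.2(d) then gives $\Phi(S)\le\Phi(1)+\eta\le\kappa+\eta\le q$. ∎

If $\epsilon_{\rm par}=0$, Lemma 3.1(a) shows that almost every layer is well advised. If $\epsilon_{\rm in}=0$, every layer has $\Delta=0$. Multiply Lemma B.4(a) and (b) by $f(z)$, integrate, and apply Lemma 3.1. This gives the four ratios and proves Theorem 4.2(i). ∎

### B.3. Proof of Theorem 4.2(ii)

**The inputs.** Take one resource of each type, both of capacity 1. The MAX price is 1 and the AVG cost per slot is $\rho\in(0,1)$. A *request* is a slot with demand 1, and all other slots have demand 0.

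Fix $k\in\{K-1,K\}$ and integers $N_0\ge0$ and $N_1\ge1$. Put $\sigma=N_0\rho$, $r=N_1\rho$ and $N=N_0+kN_1$, and require $r<1$ and $N\rho<1$. The *master* sequence consists of $N_0$ requests, then $k$ bursts of $N_1$ requests, then a closing run of $\lceil1/\rho\rceil$ requests. Each of the first $K-1$ bursts is followed by $w-1$ idle slots. This fits in the horizon for all large $T$, because $T-(K-1)w=T(1-(K-1)\theta)\to\infty$. Any remaining slots are idle.

For $1\le i\le N$, let $d^{(i)}$ keep only the first $i$ requests. On $d^{(i)}$ we have $\mathrm{OPT}=i\rho$ and $\beta^*=0$. On the master, $\mathrm{OPT}=1$ and $\beta^*=1$ is optimal.

**The forecasts.** The *reference* sequence is the master if $k=K-1$, and $d^{(N)}$ if $k=K$. On input $d^{(i)}$, show the true windows of the reference up to the slot of request $i$, and exact forecasts afterwards. On the master, do the same up to request $N$.

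If request $i$ ends a burst, all forecasts for $d^{(i)}$ are exact. Indeed, either $w-1$ idle slots follow that request in the reference, or $d^{(i)}$ is itself the reference. The forecasts for the master are exact when $k=K-1$.

Give all these inputs the same $\hat\beta$. An algorithm that attains the profile must then meet the following ratios.

| $\hat\beta$ | $k$ | $a$ (on $d^{(i)}$ at burst ends) | $b$ (on every $d^{(i)}$) | on the master |
|---|---|---|---|---|
| 1 | $K-1$ | $q$ | $\gamma$ | $\kappa$ |
| 1 | $K$ | $q$ | $\gamma$ | $p$ |
| 0 | $K-1$ | $\kappa$ | $p$ | $q$ |

**The bound.** Fix a row. Let $Y_i$ be the expected peak MAX usage through request $i$. It is nondecreasing in $i$. It is the same on $d^{(i)}$ and on the master, since the observations agree up to that slot. Put $A_i=\rho\sum_{l\le i}(1-Y_l)$.

The expected cost on $d^{(i)}$ is at least $Y_i+A_i$. The expected cost on the master is at least $1+A_N$, because a final peak $Y$ costs $Y$ and leaves rent of at least $1-Y$ in the closing run.

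For $\alpha\in\{a,b\}$ put $Z_i^\alpha=\alpha(1+i\rho)-1-A_i$. Suppose ratio $\alpha$ is required on $d^{(i)}$, so that $Y_i+A_i\le\alpha i\rho$. For $i'<i$ and $x=(i-i')\rho$, monotonicity of $Y$ gives

$$Z_i^\alpha-Z_{i'}^\alpha\le x(\alpha-1+Y_i)\le xZ_i^\alpha,\qquad\text{so}\qquad Z_i^\alpha\le\frac{Z_{i'}^\alpha}{1-x}.$$

Apply this with $\alpha=b$ to each of the first $N_0$ requests, starting from $Z_0^b=b-1$. Next use $Z^a_{N_0}=Z^b_{N_0}-(b-a)(1+\sigma)$. Then apply it with $\alpha=a$ to each burst. The result is

$$1+A_N\ge a(1+\sigma+kr)-\frac{(b-1)(1-\rho)^{-N_0}-(b-a)(1+\sigma)}{(1-r)^k}.$$

If $b=\infty$, take $N_0=0$ and start from $Z_0^a=a-1$, which replaces the numerator.

As $\rho\to0$, the pairs $(N_0\rho,N_1\rho)$ approximate any feasible point of (2), and the numerator tends to $h(\sigma)$. Suppose the last entry of the row is below $V_k(a,b)$. Then some fixed $\rho,N_0,N_1$ make $1+A_N$ exceed that entry, for every large $T$. This is a contradiction, and the three rows give the three conditions of (3). ∎

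### B.4. Proof of Theorem 4.3

A layer that is not well advised lies between $\hat\beta$ and $\beta^*$. Every layer satisfies $\Phi(S)\le\gamma o$ and $\Phi(S)\le1+o+\eta$. Hence $\Phi(S)-\kappa o\le\min\{\gamma-\kappa,\frac54\}$. Combining this with Lemmas B.4(c) and 3.1, the cost of LaBO is at most

$$\kappa\,\mathrm{OPT}+\min\{\gamma-\kappa,\tfrac54\}\,c_m^{\mathcal M}|\hat\beta-\beta^*|+4\gamma\kappa\int f(z)\Delta(z)\,dz.$$

Let $\hat d(t)$ be the forecast that LaBO uses for slot $t$, and put $\psi=\min\{g,2c_m^{\mathcal M}\}$. Then

$$f(z)\Delta(z)\le\sum_t\big|\psi(\hat d(t)-z)-\psi(d(t)-z)\big|.$$

Since $\psi$ is monotone with values in $[0,2c_m^{\mathcal M}]$, the $t$-th term integrates to at most $2c_m^{\mathcal M}|\hat d(t)-d(t)|$. Now divide by $\mathrm{OPT}\ge\min\{c_1^{\mathcal M},c_1^{\mathcal N}/T\}\max_td(t)$. The bound $\gamma$ comes from Theorem 4.2(i). ∎

### B.5. Proof of Theorem 4.4

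By Lemma B.1(a), $W(\gamma_0)<\gamma_0$ and $W(W(\gamma_0))<\gamma_0$.

(i) These inequalities and Lemma B.1(b) show that $\Pi_0$ satisfies (3). Run LaBO with all future demands forecast as zero. Its guarantees $p$ and $\gamma$ hold for any forecasts, so it attains $\Pi_0$.

Every solution of (3) has $\kappa\ge W(\gamma)$. Consider a solution that is coordinatewise at most $\Pi_0$. Since $W$ is strictly decreasing, it has $\gamma=\gamma_0$ and $\kappa=p=W(\gamma_0)>1$. Then $V_K(q,\gamma_0)\le W(\gamma_0)$, and Lemma B.1(c) forces $q=\gamma_0$.

(ii) Let $\omega=-W'(\gamma_0)>0$ and $\delta=\sqrt{\omega\varepsilon/(2K)}$. Choose

$$\gamma=\gamma_0+\varepsilon,\qquad q=\gamma-\delta,\qquad\kappa=p=W(\gamma_0)-\omega\varepsilon/4.$$

For small $\varepsilon$ this is a profile, and it satisfies $3/2\le q\le\gamma_0-\delta/2$ and $W(\gamma)\le W(\gamma_0)-3\omega\varepsilon/4$. For $k\le K$, Lemma B.1 gives

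$$V_k(q,\gamma)\le W(\gamma)+K\delta^2\le\kappa.$$

This yields the first two conditions of (3). The third holds for small $\varepsilon$, because $V_{K-1}(\kappa,\kappa)=W(\kappa)\to W(W(\gamma_0))<\gamma_0$ while $q\to\gamma_0$. Take $\zeta=\min\{\omega/4,\sqrt{\omega/8}\}$. ∎

### B.6. Proof of Corollary 5.1

Write $U(a)=V_{K-1}(a,\infty)$. With $p=\gamma=\infty$, conditions (3) read $\kappa\ge U(q)$ and $q\ge U(\kappa)$. The objective defining $U(a)$ is

$$a(1+(K-1)r)-(a-1)(1-r)^{-(K-1)}.$$

It is nonincreasing in $a$ and concave in $r\in[0,1)$. For $a>1$ it is maximized at the point $r_a$ with $(1-r_a)^K=1-1/a$, where its value is $aKr_a$. Thus $U(a)\le aKr_a$, with equality if $r_a<1/(K-1)$.

For $a=q_\lambda$ we have $r_a=\lambda/K$, so $U(q_\lambda)=\kappa_\lambda$. Hence $\kappa\ge\kappa_\lambda$ is necessary at $q=q_\lambda$. Also, $q<q_1$ would force $\kappa\ge U(q_1)=q_1>q$, which is impossible.

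For sufficiency we must show $U(\kappa_\lambda)\le q_\lambda$. Taylor's formula gives

$$1-\frac1{\kappa_\lambda}=\frac{(1-\lambda/K)^K-1+\lambda}{\lambda}=\lambda\Big(1-\frac1K\Big)\int_0^1(1-x)\Big(1-\frac{\lambda x}K\Big)^{K-2}dx.$$

The integral is nonincreasing in $\lambda$. Comparing with $\lambda=1$ gives $1-1/\kappa_\lambda\ge\lambda(1-1/K)^K$. The function $x\,((1-x/K)^+)^K$ is nonincreasing for $x\ge1$, so

$$1-\frac1{\kappa_\lambda}\ge\Big(\Big(1-\frac1{\lambda K}\Big)^+\Big)^K.$$

Therefore $r_{\kappa_\lambda}\le1/(\lambda K)$, and $U(\kappa_\lambda)\le\kappa_\lambda/\lambda=q_\lambda$.

For the comparison with RoBO-2, the bound $(1-\lambda/K)^K\le1-\lambda+\lambda^2\frac{K-1}{2K}$ gives $\kappa_\lambda\le1+\lambda\frac{K-1}{K+1}$. If $w/T<2/3$, then $w/T<2/(K+1)$. For $K=2$ this is the hypothesis, and for $K\ge3$ it follows from $w/T<1/(K-1)$. Hence $\kappa_\lambda<1+\lambda(1-w/T)$. Dividing by $\lambda$ gives

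$$q_\lambda<1+\frac1\lambda-\frac wT\le1+\frac1\lambda-\frac{\lambda w}T.\qquad∎$$
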